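\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Example}{Example}[section]
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\pto}{\xrightarrow{P}}
\newcommand{\dto}{\xrightarrow{\mathbb{L}}}

\begin{document}
\title[A short proof of asymptotic normality]{A short proof of asymptotic normality for the maximum entropy weighted Nadaraya-Watson estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the asymptotic normality of the conditional distribution estimator of Mathew, Hareesh and Kattumannil (2024). One elementary inequality for characteristic functions handles all the serial dependence, and the Lagrange multiplier only has to tend to zero. The limit law of the conditional quantile estimator follows. We also determine the bandwidths for which the remainder of the bias may be dropped.
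\end{abstract}
\maketitle

\section{Introduction}
A prediction interval for a time series can be read off from the conditional distribution of the next observation. Kernel estimators of this distribution need no parametric model. They also need no moments, because they average indicators, and this makes them suitable for series with heavy tails.

Hall et al.\ (1999) reweighted the Nadaraya-Watson estimator by empirical likelihood, so that it has the bias of a local linear fit and remains a distribution function. Cai (2002) developed its limit theory, and that of its quantiles, under $\alpha$-mixing. Mathew et al.\ (2024) chose the weights by maximum entropy. Their main result, Theorem 3.1 of their paper, is the asymptotic normality of the resulting estimator. Their argument, which is of the same type as Cai's, splits the covariances at a chosen lag and the sample into large and small blocks. It then invokes the lemma of Volkonskii and Rozanov (1959), a moment inequality of Shao and Yu (1996) and the Lindeberg-Feller theorem. The Lagrange multiplier in the weights is handled there as a constant, although it depends on the whole sample.

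For kernel estimators without estimated weights, normal limits under strong mixing go back at least to Robinson (1983), and proofs without blocks are known. Rio (1995) adapted Lindeberg's method to mixing sequences. Coulon-Prieur and Doukhan (2000), Bardet et al.\ (2008) and El Machkouri (2011) applied that method to density estimators. The work closest to ours is Bardet et al.\ (2008), whose Lemma 3 reduces a central limit theorem to the covariances in the middle of (\ref{tele}) below. Telescoping such covariances and bounding the terms in two ways are ideas from this line of work. Our Lemma \ref{lem1} puts them in the form of the inequality of Newman (1980) for associated variables. We do not claim these ideas as new.

The proof given here is shorter for two reasons. First, Lemma \ref{lem1} compares a kernel sum directly with a sum of independent copies of its terms. It yields the law of large numbers, the variance bound and the normal limit together, with no blocks, cut-off lag or auxiliary Gaussian variables. Second, the multiplier is never expanded and no rate is sought for it. A change of sign shows that it tends to zero, and the Cauchy-Schwarz inequality then removes it from the random term. No limit theorem or moment inequality for dependent variables is quoted.

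Section 2 defines the estimators and Section 3 states the theorems. Section 4 shows by examples that two qualifications in our statements are unavoidable. All proofs are in the Appendix.

\section{Weighted Nadaraya-Watson estimator}
Let $\{(Y_t,Z_t)\}$ be strictly stationary. As in the limit theorems of Mathew et al.\ (2024), both coordinates are real. Write $F(z|u)=P(Z_t<z\,|\,Y_t=u)$ and fix a point $y$. For a kernel $K$ and a bandwidth $h=h_n$, put
$$K_h(u)=K(u/h)/h,\qquad U_t=(Y_t-y)/h,\qquad a(u)=uK(u),$$
so that $(Y_t-y)K_h(Y_t-y)=a(U_t)$. The estimator is
\begin{equation}\label{est}
\widehat F(z|y)=\frac{\sum_{t=1}^n p_tK(U_t)I(Z_t<z)}{\sum_{t=1}^n p_tK(U_t)},
\end{equation}
where $(p_t)$ maximizes $-\sum p_t\log p_t$ over the probability vectors with $\sum p_ta(U_t)=0$.

Let $\mathcal E_n$ be the event that $a(U_1),\dots,a(U_n)$ include both a positive and a negative number. On $\mathcal E_n$ the function
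$$\Psi_n(r)=\frac1{nh}\sum_{t=1}^n a(U_t)e^{ra(U_t)}$$
increases strictly from $-\infty$ to $\infty$. If $\lambda$ is its zero, the maximizer is
$$p_t=e^{\lambda a(U_t)}\Big/\sum_{s=1}^n e^{\lambda a(U_s)}.$$
Indeed, this vector meets the constraints. For any $(p_t')$ that meets them, Jensen's inequality gives $-\sum p_t'\log p_t'\le-\sum p_t'\log p_t=\log\sum e^{\lambda a(U_s)}$, with equality exactly when $p'=p$. We shall see that $P(\mathcal E_n)\to1$, so the definitions outside $\mathcal E_n$ do not affect any limit.

\subsection{Conditional quantile estimators}
For $0<\tau<1$, the conditional quantile at $y$ and its estimator are
$$q_\tau=\inf\{z:F(z|y)\ge\tau\},\qquad \widehat q_\tau=\inf\{z:\widehat F(z|y)\ge\tau\}.$$
Because $\widehat F(\cdot|y)$ is nondecreasing, for every $z$ we have
\begin{equation}\label{switch}
\{\widehat q_\tau<z\}\subset\{\widehat F(z|y)\ge\tau\}\subset\{\widehat q_\tau\le z\}.
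\end{equation}

\section{Asymptotic Properties}
Write $f$ for the density of $Y_t$, and $\mathfrak F_s^t$ for the $\sigma$-field of the observations from time $s$ to time $t$. Primes on $F$ denote derivatives in the conditioning variable. Put
$$k_2=\int u^2K(u)\,du,\qquad v_0=\int K^2(u)\,du,\qquad \omega^2(z|y)=\frac{F(z|y)\{1-F(z|y)\}}{f(y)}.$$
The conditions are those of Mathew et al.\ (2024), with their numbering.

\smallskip
\noindent A1. The density $f$ is positive and continuous at $y$. At the given $z$ we have $0<F(z|y)<1$, and $F(z|\cdot)$ is twice continuously differentiable near $y$.

\noindent A2. $K$ is an even Lipschitz probability density that vanishes outside an interval $[-L,L]$.

\noindent A3. The coefficients $\beta(j)=\sup_sE\sup_{B\in\mathfrak F_{s+j}^\infty}|P(B|\mathfrak F_1^s)-P(B)|$ satisfy $\sum_{j\ge1}j^2\beta(j)^{\delta/(1+\delta)}<\infty$ for some $0\le\delta<1$, where $0^0=0$.

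\noindent A4. $h\to0$ and $\liminf nh^4>0$.

\noindent A5. The pairs $(Y_1,Y_t)$, $t>1$, have densities $f_{1,t}$, and $f_{1,t}(u,v)-f(u)f(v)$ is bounded uniformly in $t,u,v$.

\begin{theorem}\label{thm1}
If A1--A5 hold, there are standard normal variables $N_n$ such that
\begin{equation}\label{main}
\widehat F(z|y)-F(z|y)=(nh)^{-1/2}\omega(z|y)v_0^{1/2}N_n+\tfrac12h^2k_2F''(z|y)+o_p\big(h^2+(nh)^{-1/2}\big).
\end{equation}
In particular, when $nh^5=O(1)$,
\begin{equation}\label{clt}
\sqrt{nh}\,\big[\widehat F(z|y)-F(z|y)-\tfrac12h^2k_2F''(z|y)\big]\dto N\big(0,v_0\omega^2(z|y)\big).
\end{equation}
\end{theorem}

The expansion (\ref{main}) is the main theorem of Mathew et al.\ (2024), under their hypotheses. They present (\ref{clt}) as an equivalent form, with no bound on $nh^5$. Example \ref{ex1} shows that whenever $nh^5$ is unbounded, (\ref{clt}) fails for some model satisfying A1--A5. Theorem \ref{thm1} therefore gives (\ref{clt}) for every bandwidth sequence for which A1--A5 imply it.

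The proof needs less than is assumed. Let $\alpha(j)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over $s\ge1$, $A\in\mathfrak F_1^s$ and $B\in\mathfrak F_{s+j}^\infty$. Since $\alpha(j)\le\beta(j)\le1$ and $\delta/(1+\delta)<1/2$, conditions A3 and A4 imply
\begin{equation}\label{weak}
\sum_{j\ge1}\alpha(j)^{1/2}<\infty,\qquad h\to0,\qquad nh\to\infty.
\end{equation}
We use A3 and A4 only through (\ref{weak}), and the Lipschitz condition only to know that $K$ is bounded.

The result for quantiles involves two further conditions.

\smallskip
\noindent A6. $F(\cdot|u)$ has a density $f(\cdot|u)$, and $(z,u)\mapsto f(z|u)$ is continuous at $(q_\tau,y)$.

\noindent A7. $f(q_\tau|y)>0$.

\begin{theorem}\label{thm2}
If A1--A7 hold with $z=q_\tau$ in A1, then $\widehat q_\tau\pto q_\tau$. When $nh^5=O(1)$, we also have
\begin{equation}\label{qclt}
\sqrt{nh}\,\Big[\widehat q_\tau-q_\tau+\frac{h^2k_2F''(q_\tau|y)}{2f(q_\tau|y)}\Big]\dto N(0,\sigma^2),\qquad
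\sigma^2=\frac{v_0\tau(1-\tau)}{f^2(q_\tau|y)f(y)}.
\end{equation}
\end{theorem}

This is a corrected form of Theorem 3.2 of Mathew et al.\ (2024). That statement omits the bound on $nh^5$, gives the bias the opposite sign, and has an undefined $g(q_\tau)$ in place of $f(y)$. Their A6 asks that the conditional density be continuous at $y$. We read this as joint continuity, since continuity in each variable is not enough (Example \ref{ex2}).

\section{Examples}
In both examples the pairs $(Y_t,Z_t)$ are independent, $Y_t$ is uniform on $[-\frac12,\frac12]$, $y=0$, and $K$ is any kernel satisfying A2. Neither example is used in the proofs of the theorems.

\begin{Example}\label{ex1}
Let $h$ satisfy A4 with $nh^5$ unbounded. Take a subsequence along which $h<1$ strictly decreases and $nh^5\ge1$ increases to infinity. Linear interpolation gives a continuous nondecreasing $\gamma:[0,1]\to[0,1]$ with $\gamma(0)=0$ and $\gamma(h^2)=(nh^5)^{-1/4}$ along the subsequence. Let $Z_t\in\{0,1\}$, $z=\frac12$ and
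$$F(z|u)=\frac12+\int_0^{|u|}(|u|-v)\gamma(v)\,dv.$$
Then $F''(z|u)=\gamma(|u|)$ and A1--A5 hold. However, along the subsequence the left side of (\ref{clt}) tends to infinity in probability.
\end{Example}

\begin{Example}\label{ex2}
Let $\psi\ge0$ be smooth on $\mathbb R$ and positive exactly on $(0,1)$, with $|\psi'|<1$. For $0\le z\le1$ put $F(z|0)=z$ and
$$F(z|u)=z+u^2\psi\big((z-\tfrac12)/u^2\big),\qquad u\ne0.$$
Take $h=n^{-1/5}$ and $\tau=q_\tau=\frac12$. For fixed $z$, the function $F(z|\cdot)$ is constant near $0$, so A1--A5 hold at every $z\in(0,1)$. The conditional density is continuous in each variable separately, and $f(q_\tau|0)=1$. Nevertheless (\ref{qclt}) fails.
\end{Example}

\section*{Appendix}
Throughout, $n$ is large, and $C$ denotes constants that depend only on the process, $y$ and $K$. Let $I_t=I(|U_t|\le L)$. Since $f$ is bounded near $y$, condition A5 and stationarity give
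\begin{equation}\label{window}
EI_t\le Ch,\qquad E(I_sI_t)\le Ch^2\quad(s\ne t).
\end{equation}
For complex variables write $\Cov(V,W)=E(VW)-EV\,EW$. If $s<t$, $V$ is $\mathfrak F_1^s$-measurable, $W$ is $\mathfrak F_t^\infty$-measurable and $|V|,|W|\le1$, then
\begin{equation}\label{cov}
|\Cov(V,W)|\le16\,\alpha(t-s).
\end{equation}
This classical bound (cf.\ Hall and Heyde, 1980, Theorem A.5) holds with constant $1$ for indicators, by definition. It extends to $[0,1]$-valued variables through $V=\int_0^1I(V>v)\,dv$. In general, split the real and imaginary parts of $V$ and $W$ into positive and negative parts.

\begin{Lemma}\label{lem1}
There are numbers $\rho_n\to0$ with the following property. If $\xi_t=g(Y_t,Z_t)$ is real with $|\xi_t|\le MI_t$, where $g$ may depend on $n$, then $S=\xi_1+\dots+\xi_n$ satisfies
\begin{equation}\label{key}
\big|Ee^{i\theta S}-(Ee^{i\theta\xi_1})^n\big|\le\theta^2M^2nh\rho_n\qquad\text{for all real }\theta.
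\end{equation}
Consequently $\Var S\le CM^2nh$.
\end{Lemma}

\begin{proof}
Put $\varphi=Ee^{i\theta\xi_1}$, $D_t=e^{i\theta\xi_t}-1$ and $Q_t=e^{i\theta(\xi_1+\dots+\xi_t)}$, with $Q_0=1$. Using $Q_t-Q_{t-1}=Q_{t-1}D_t$ twice, we get
\begin{equation}\label{tele}
EQ_t-\varphi\,EQ_{t-1}=\Cov(Q_{t-1},D_t)=\sum_{s=1}^{t-1}\Cov(Q_{s-1}D_s,D_t).
\end{equation}
Here $|Q_{s-1}D_s|\le|\theta|MI_s$ and $|D_t|\le|\theta|MI_t$. By (\ref{window}) and (\ref{cov}), the $s$-th term has modulus at most $C\theta^2M^2\min\{h^2,\alpha(t-s)\}$. Hence (\ref{tele}) has modulus at most $\theta^2M^2h\rho_n$, where
$$\rho_n=C\sum_{j\ge1}\min\{h,\alpha(j)/h\}.$$
The $j$-th minimum tends to zero and is at most $\alpha(j)^{1/2}$, so $\rho_n\to0$ by dominated convergence. Multiply (\ref{tele}) by $\varphi^{n-t}$ and sum over $t$. The left side becomes $EQ_n-\varphi^n$, and (\ref{key}) follows because $|\varphi|\le1$.

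As $\theta\to0$ with $n$ fixed, the left side of (\ref{key}) equals $\frac12\theta^2|\Var S-n\Var\xi_1|+o(\theta^2)$. Thus $\Var S\le nE\xi_1^2+2M^2nh\rho_n\le CM^2nh$.
\end{proof}

In particular, for every bounded Borel function $g$ that vanishes outside $[-L,L]$,
\begin{equation}\label{lln}
\frac1{nh}\sum_{t=1}^ng(U_t)\pto f(y)\int g(u)\,du,
\end{equation}
since the left side has mean $\int g(u)f(y+hu)\,du$ and variance $O(1/(nh))$.

\medskip
\noindent\textbf{Proof of Theorem \ref{thm1}}:

\smallskip
\noindent\emph{Step 1: the multiplier tends to zero.} We use the usual argument for a monotone estimating equation (cf.\ van der Vaart, 1998, Lemma 5.10). The function $a$ is odd, so (\ref{lln}) gives, for each fixed $r$,
$$\Psi_n(r)\pto f(y)\int a(u)\sinh\{ra(u)\}\,du.$$
The limit has the sign of $r$. For each $\eta>0$ we therefore have $\Psi_n(-\eta)<0<\Psi_n(\eta)$ with probability tending to one. In that case $\mathcal E_n$ occurs and $|\lambda|<\eta$. Hence $P(\mathcal E_n)\to1$ and $\lambda\pto0$.

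From now on we work on $\mathcal E_n$. With $w_t=e^{\lambda a(U_t)}K(U_t)$ and $\varepsilon_t=I(Z_t<z)-F(z|Y_t)$, formula (\ref{est}) becomes the identity
\begin{equation}\label{decomp}
\widehat F(z|y)-F(z|y)=\big\{(nh)^{-1/2}T_1(\lambda)+T_2\big\}\big/T_3,
\end{equation}
where
\begin{gather*}
T_1(r)=\frac1{\sqrt{nh}}\sum_{t=1}^ne^{ra(U_t)}K(U_t)\varepsilon_t,\\
T_2=\frac1{nh}\sum_{t=1}^nw_t\{F(z|Y_t)-F(z|y)\},\qquad T_3=\frac1{nh}\sum_{t=1}^nw_t.
\end{gather*}

\smallskip
\noindent\emph{Step 2: the bias.} Since $a$ is bounded, $\max_t|e^{\lambda a(U_t)}-1|\pto0$. From (\ref{lln}) and $\Psi_n(\lambda)=0$ we obtain
\begin{equation}\label{moments}
T_3\pto f(y),\qquad\sum_{t=1}^nw_tU_t=0,\qquad\frac1{nh}\sum_{t=1}^nw_tU_t^2\pto k_2f(y).
\end{equation}
Taylor's formula gives, uniformly over $|U_t|\le L$,
$$F(z|Y_t)-F(z|y)=hU_tF'(z|y)+\tfrac12h^2U_t^2F''(z|y)+o(h^2).$$
Averaging with the weights $w_t\ge0$ and using (\ref{moments}), we find
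\begin{equation}\label{bias}
T_2/T_3=\tfrac12h^2k_2F''(z|y)+o_p(h^2).
\end{equation}

\smallskip
\noindent\emph{Step 3: removing the multiplier.} For fixed $r\in[-1,1]$, the sum $\sqrt{nh}\,T_1'(r)$ has terms $a(U_t)e^{ra(U_t)}K(U_t)\varepsilon_t$. They are bounded by $CI_t$, and they have mean zero because $E(\varepsilon_t|Y_t)=0$. Lemma \ref{lem1} gives $E\,T_1'(r)^2\le C$, so $\int_{-1}^1T_1'(r)^2dr=O_p(1)$. When $|\lambda|\le1$, the Cauchy-Schwarz inequality yields
$$|T_1(\lambda)-T_1(0)|^2\le|\lambda|\int_{-1}^1T_1'(r)^2\,dr.$$
By Step 1, therefore, $T_1(\lambda)=T_1(0)+o_p(1)$.

\smallskip
\noindent\emph{Step 4: the normal limit.} Let $\xi_t=K(U_t)\varepsilon_t$ and $\kappa^2=v_0\omega^2(z|y)f^2(y)$. Then $E\xi_1=0$, $E|\xi_1|^3\le Ch$ and
\begin{equation}\label{second}
h^{-1}E\xi_1^2=\int K^2(u)F(z|y+hu)\{1-F(z|y+hu)\}f(y+hu)\,du\to\kappa^2.
\end{equation}
Fix $\theta$. Since $nh\to\infty$, Taylor's formula gives $Ee^{i\theta\xi_1/\sqrt{nh}}=1-\theta^2\kappa^2/(2n)+o(1/n)$. Inequality (\ref{key}), at the point $\theta/\sqrt{nh}$, now shows that
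$$Ee^{i\theta T_1(0)}=\Big(1-\frac{\theta^2\kappa^2+o(1)}{2n}\Big)^n+O(\rho_n)\to e^{-\theta^2\kappa^2/2}.$$
By L\'evy's continuity theorem, Step 3 and (\ref{moments}),
$$X_n:=\frac{T_1(\lambda)}{\omega(z|y)v_0^{1/2}T_3}\dto N(0,1).$$
Substituting this and (\ref{bias}) into (\ref{decomp}) gives (\ref{main}) with $X_n$ in place of $N_n$ and with remainder $o_p(h^2)$. If $nh^5=O(1)$, this remainder is $o_p((nh)^{-1/2})$, which proves (\ref{clt}).

A quantile transform makes the variable exactly normal. Since $Y_1$ has a density, the events $\{X_n+cY_1=b\}$ and $\{X_n+c'Y_1=b'\}$ meet in a null set when $c\ne c'$. So $X_n+cY_1$ has an atom for only countably many $c$. Choose $c_n\to0$ such that $X_n+c_nY_1$ has a continuous distribution function $G_n$. Then $G_n$ converges uniformly to the standard normal distribution function $\Phi$. Hence $N_n=\Phi^{-1}(G_n(X_n+c_nY_1))$ is standard normal and equals $X_n+o_p(1)$. This proves (\ref{main}). \qed

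\medskip
\noindent\textbf{Proof of Theorem \ref{thm2}}: We invert $\widehat F$ as one does for sample quantiles (cf.\ Serfling, 1980, Section 2.3). Write $q=q_\tau$, $d=f(q|y)$ and $b_n=\frac12h^2k_2F''(q|y)$, and note that $F(q|y)=\tau$. Let $z_n\to q$ be nonrandom. By A6, uniformly over $|u-y|\le Lh$,
$$F(z_n|u)=F(q|u)+(z_n-q)\{d+o(1)\}\to\tau.$$
Steps 3 and 4 apply with $z_n$ in place of $z$. Indeed, their bounds do not depend on $z$, and (\ref{second}) holds with limit $v_0\tau(1-\tau)f(y)$. Combining this with the last display and with (\ref{bias}) at $z=q$, we obtain
$$\widehat F(z_n|y)-\tau=(nh)^{-1/2}d\sigma X_n+(z_n-q)\{d+o_p(1)\}+b_n+o_p(h^2),\qquad X_n\dto N(0,1).$$
For $z_n^\pm=q\pm\{h^2+(nh)^{-1/2}\}^{1/2}$ the second term dominates. By (\ref{switch}), $P(z_n^-\le\widehat q_\tau\le z_n^+)\to1$, which proves consistency.

If $nh^5=O(1)$, fix $x$ and take $z_n=q-b_n/d+x(nh)^{-1/2}$. Then
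$$P\{\widehat F(z_n|y)\ge\tau\}=P\{\sigma X_n+x+o_p(1)\ge0\}\to\Phi(x/\sigma).$$
This holds for every $x$ and $\Phi$ is continuous, so (\ref{switch}) gives (\ref{qclt}). \qed

\medskip
\noindent\textbf{Verification of Example \ref{ex1}}: Restrict the defining integral to $v\ge h^2$. For $|U_t|\le L$ this gives
$$F(z|Y_t)-F(z|0)\ge\tfrac12\gamma(h^2)h^2(|U_t|-h)_+^2\ge\tfrac12\gamma(h^2)h^2(U_t^2-2Lh).$$
By (\ref{moments}), along the subsequence $\sqrt{nh}\,T_2/T_3\ge\frac12(nh^5)^{1/4}\{k_2+o_p(1)\}$. Since $T_1(\lambda)/T_3=O_p(1)$ and $F''(z|0)=0$, the claim follows from (\ref{decomp}). \qed

\medskip
\noindent\textbf{Verification of Example \ref{ex2}}: Here $(nh)^{-1/2}=h^2$. For $z_n=\frac12+xh^2$ we have $F(z_n|Y_t)-\tau=h^2\{x+U_t^2\psi(x/U_t^2)\}$ almost surely. Step 1, the limit (\ref{lln}), and Steps 3 and 4 at $z_n$ give
$$P\{\widehat F(z_n|0)\ge\tau\}\to\Phi\Big(\frac1\sigma\Big\{x+\int u^2\psi(x/u^2)K(u)\,du\Big\}\Big).$$
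For small $x>0$ the integral is positive. Then (\ref{switch}) gives $\liminf P(\widehat q_\tau\le z_n)>\Phi(x/\sigma)$, so (\ref{qclt}) fails. \qed

\end{document}
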